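# Small Semidefinite Relaxations for the Dominant of the Hop Constrained Chain Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a digraph with $m$ arcs and $n+2$ nodes, the Moore–Bellman–Ford algorithm yields a formulation of the shortest path problem with at most $k$ hops that has $O(k(m+n))$ inequalities. We replace its nonnegativity constraints by one matrix inequality of order $O(m+kn)$. For all nonnegative lengths, this lowers the optimum by a factor of only $O(\log\log k)$. For fixed $\delta>0$, order $O(k^\delta m+kn)$ suffices for a constant factor. On the complete digraph, such a saving needs both semidefiniteness and approximation. Up to polylogarithmic factors, size $kn^2$ is required by linear relaxations of the same quality if $k\le n^{1/50}$, and by exact semidefinite formulations if $8\le k\le n/2$.

## 1. Chains, polyhedra and relaxations

The data are

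- a loopless digraph $D=(N,A)$ with $N=\{s,t,1,\dots,n\}$ and $m=|A|$;
- a hop bound $k\ge1$.

We write $D_n$ for the complete digraph on $N$ without the arcs entering $s$, the arcs leaving $t$, and the arc $(s,t)$.

An $(s,t)$-chain may repeat nodes and arcs. Let $P^{\le k}_{s,t\text{-chain}}$ be the convex hull of the incidence vectors of the $(s,t)$-chains with at most $k$ arcs. Its dominant is
$$\mathrm{dmt}:=P^{\le k}_{s,t\text{-chain}}+\mathbb R^A_+ .$$
Paths and walks have the same dominant.

- A *$\rho$-relaxation* is a set $Q$ with $\mathrm{dmt}\subseteq Q\subseteq\rho^{-1}\mathrm{dmt}$. It determines the optimum within the factor $\rho$ for all nonnegative lengths at once.
- $Q$ has *size* $S$ if it is the projection of a set given by linear equations and a linear matrix inequality of order $S$.
- $Q$ is *linear* if that matrix is diagonal. Then $S$ is the number of inequalities.

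## 2. Known results

- Dynamic programming gives the hop-indexed formulation, a linear 1-relaxation of size $O(k(m+n))$. It is a standard component of hop constrained network design models (Gouveia [10]).
- Dahl and Gouveia [6] and Dahl, Foldnes and Gouveia [5] studied jump and $r$-jump inequalities. Stephan [17] and Grötschel and Stephan [11] projected the hop-indexed formulation and showed that the nontrivial 0/1-facets of $\mathrm{dmt}$ come from cuts and jumps.
- A unit flow with $x(A)\le k$ gives a linear $k$-relaxation of size $O(m)$, since at least $1/k$ of the flow uses paths with at most $k$ arcs.
- Kociumaka and Polak [13] proved that the running time $O(km)$ is essentially optimal, conditional on fine-grained hypotheses.
- Semidefinite formulations are known to be smaller than linear ones for approximating maximum cut [4] and for certain cyclic polytopes [7].

Our lower bounds use the following standard consequence of conic duality.

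**Lemma 1** ([18, 9, 1]). *Let $Q$ have size $S$. Take finitely many points $x^b\in Q$ and finitely many inequalities $c_a^Tx\ge\beta_a$ valid for $Q$. There are positive semidefinite matrices $A_a,B_b$ of order $S+1$ with $c_a^Tx^b-\beta_a=\langle A_a,B_b\rangle$. If $Q$ is linear, they can be chosen diagonal.*

## 3. Our contribution

The main result, Theorem 5, is that semidefinite programming can nearly eliminate the cost of making $k$ copies of every arc. For every digraph it gives

- an explicit $O(\log\log k)$-relaxation of size $O(m+kn)$, which satisfies all cut and $r$-jump inequalities exactly;
- for every integer $h\ge1$, an explicit $O(\log(h+1))$-relaxation of size $O(hk^{1/h}m+kn)$.

Two unconditional lower bounds for $D_n$ complement it.

- Linear $\rho$-relaxations have size $\Omega(kn^2/(\rho^6\log^4n))$ if $3\le k\le n^{1/50}$ and $\rho\le k$ (Theorem 6).
- Exact semidefinite formulations have size $\Omega(kn^2/\log^3n)$ if $8\le k\le n/2$ (Theorem 9).

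For $k=\lfloor n^{1/50}\rfloor$, our first relaxation has size $O(n^2)$. Every linear relaxation with the same guarantee, and every exact semidefinite formulation, has size $n^{2.02-o(1)}$ or more. These are statements about size only: we keep all hop-indexed variables and make no claim about running time.

## 4. Signed flows in the DP-graph

Let $\bar A$ consist of $A$ and a loop $(v,v)$ at each node. The DP-graph has the nodes $[v,\ell]$ for $v\in N$ and $0\le\ell\le k$. For $(i,j)\in\bar A$ and $1\le\ell\le k$ it has an arc from $[i,\ell-1]$ to $[j,\ell]$, with variable $y_{ij\ell}$. The hop-indexed formulation consists of $y\ge0$ and

$$y(\delta^+([v,\ell]))-y(\delta^-([v,\ell]))=\begin{cases}1&[v,\ell]=[s,0],\\-1&[v,\ell]=[t,k],\\0&\text{otherwise,}\end{cases}\tag{1}$$

$$x_{ij}\ge\sum_\ell y_{ij\ell}\qquad\text{for }(i,j)\in A.\tag{2}$$

Let $\mathcal F$ be a linear space of functions on $\{1,\dots,k\}$ that contains the constants.

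**Definition 2.** $Q(\mathcal F)$ is the set of all $x$ for which some $y$, *unrestricted in sign*, satisfies (1), (2) and
$$\sum_{(i,j)\in\bar A}\sum_{\ell=1}^k y_{ij\ell}\,\big(\alpha_{ij}(\ell)+\beta_{i\ell}+\gamma_{j\ell}\big)^2\ge0\tag{3}$$
for all real $\beta,\gamma$ and all $\alpha_{ij}\in\mathcal F$, where $\alpha_{vv}=0$ on loops.

Condition (3) says that a quadratic form, with coefficients linear in $y$, is positive semidefinite. So $Q(\mathcal F)$ has size
$$m(\dim\mathcal F+1)+2k(n+2).$$
It contains $\mathrm{dmt}$, because $y\ge0$ implies (3). Taking $\beta=\gamma=0$ gives
$$\sum_{\ell\in C}y_{ij\ell}\ge0\qquad\text{for }(i,j)\in A,\text{ whenever }\mathbf 1_C\in\mathcal F.\tag{4}$$
In particular, every $x\in Q(\mathcal F)$ dominates a nonnegative unit flow, so it satisfies the cut inequalities. We write $Q_0$ for $Q(\mathcal F)$ when $\mathcal F$ consists of the constants.

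## 5. Random thresholds

A jump inequality assigns one level to each node. Condition (3) allows two levels per node, one for arriving and one for leaving, which need to match only in distribution. As in [8], we use that a 0/1-valued function equals its square.

**Lemma 3.** *Let $\tau_v,\tau_v^+$, for $v\in N$, be integer random variables on one probability space. Suppose that*

- *$\tau_v^+$ has the distribution of $\tau_v+1$;*
- *always $\tau_v\le\tau_v^+$, $\tau_s<0$ and $\tau_t\ge k$.*

*For $(i,j)\in A$, let $\alpha_{ij}\in\mathcal F$ be a random 0/1-valued function. Suppose that it vanishes if $\tau_j\le\tau_i^+$, and otherwise equals 1 at every $\ell$ with $\tau_i^+<\ell\le\tau_j$. Then (1) and (3) imply*
$$\sum_{(i,j)\in A}\sum_\ell y_{ij\ell}\,\mathbb E\,\alpha_{ij}(\ell)\ge1.\tag{5}$$

*Proof.* For $(i,j)\in\bar A$ consider
$$\alpha_{ij}(\ell)+\mathbf 1[\tau_i^+\ge\ell]-\mathbf 1[\tau_j\ge\ell].$$
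If $\tau_j\le\tau_i^+$, which includes all loops, this is 0 or 1. Otherwise the difference of the indicators is $-1$ on $(\tau_i^+,\tau_j]$ and 0 elsewhere, so the expression is again 0 or 1. It therefore equals its square, and by (3) its $y$-weighted sum is nonnegative.

Take expectations and put $\Phi(v,\ell)=\Pr[\tau_v\ge\ell]$. The two indicators have the means $\Phi(i,\ell-1)$ and $\Phi(j,\ell)$. By (1),
$$\sum y_{ij\ell}\big(\Phi(j,\ell)-\Phi(i,\ell-1)\big)=\Phi(t,k)-\Phi(s,0)=1.\qquad\square$$

**Example ($r$-jump inequalities).** Let $p:N\to\mathbb Z$ satisfy $p(s)=0$ and $p(t)=k+r$. Choose a residue class modulo $r$ uniformly. Let $\tau_v$ be its largest element below $p(v)$, and $\tau_v^+$ its largest element not exceeding $p(v)$. With $\alpha_{ij}=\mathbf 1[\tau_j>\tau_i^+]$, Lemma 3 shows that $Q_0$ satisfies
$$\sum_{(i,j)\in A}\min\{r,\max\{0,p(j)-p(i)-1\}\}\,x_{ij}\ge r .$$

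## 6. Rounding the rows of the Bellman–Ford table

A *profile* is a nonincreasing function $\pi:\mathbb Z\to[0,1]$ that equals 1 on the negative integers and 0 beyond $k+1$. We round a profile to one integer, in such a way that a small increase of the profile rarely raises the result.

The procedure is a randomized search with early stopping. It is inspired by private interior point algorithms [2], the between-thresholds test [3] and reproducible medians [12]. Here we also need monotonicity and invariance under translation.

Fix integers $q\ge2$ and $h\ge1$ with $q^h\ge k+2$, and put $\lambda=2\ln(h+1)$. The following independent random choices are shared by all profiles:

- $\xi$, uniform in $\{0,\dots,q^{h-1}-1\}$;
- $\theta_0,\dots,\theta_{h-1}\in(0,\tfrac12)$, each with distribution function $u\mapsto(e^{\lambda u}-1)/h$.

**Algorithm 1: Rounding**

*Input:* a profile $\pi$. *Output:* an integer $\tau(\pi)$.

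1. Set $I:=\mathbb Z$.
2. For $d:=h-1$ down to $0$:
   - Examine the points of $\xi+q^d\mathbb Z$ in $I$, except the left endpoint of $I$.
   - Call an examined point *high* if its $\pi$-value is at least $1-\theta_d$, *low* if it is at most $\theta_d$, and *middle* otherwise.
   - Let $z$ be the largest high point, or the left endpoint of $I$ if there is none.
   - If $z+q^d$ is an examined middle point, **stop** and return it. Otherwise set $I:=[z,z+q^d)$.
3. Return the only integer in $I$.

Three properties follow from the construction.

- **Monotonicity.** If $\pi\le\pi'$, then $\tau(\pi)\le\tau(\pi')$. The possible outcomes of a round are ordered from left to right, intervals alternating with stopping points. In the first round where the runs differ, $\pi'$ has the later outcome.
- **Steps.** If $\pi(\ell)=\mathbf 1[\ell\le a]$, then $\tau(\pi)=a$.
- **Translation.** If $\pi^+(\ell):=\pi(\ell-1)$ is also a profile, then $\tau(\pi^+)$ has the distribution of $\tau(\pi)+1$.

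Write $\mathrm{dig}_d(\ell)=\lfloor\ell/q^d\rfloor\bmod q$.

**Lemma 4.** *Let $\pi,\pi'$ be profiles with $\pi'\le\pi+c$, where $c\ge0$. Let $\mathcal E$ be the event $\tau(\pi')>\tau(\pi)$. On $\mathcal E$ one can define a round $d^*$ and a set of digits $B$ such that*

1. *$\mathrm{dig}_{d^*}(\ell)\in B$ whenever $\tau(\pi)<\ell\le\tau(\pi')$;*
2. *$\sum_d\max_b\Pr[\mathcal E,\ d^*=d,\ b\in B]\le6e\lambda c$.*

*If $q=2$, then also $\Pr[\mathcal E]\le6e\lambda c$.*

*Proof.* Let $d^*$ be the first round in which the runs have different outcomes. In a round that both runs enter with the same $I$, call an examined point *critical* if its status for $\pi'$ is above its status for $\pi$, in the order low, middle, high. Let $B$ consist of the $d^*$-th digits of all integers within distance $q^{d^*}$ of a critical point of round $d^*$.

For (1), put $d=d^*$, and let $z,z'$ be the points selected by the two runs. On $\mathcal E$ we have $z'\ge z$, and both outputs lie in $[z,z'+q^d]$. If $z'>z$, then $z+q^d,z+2q^d,\dots,z'$ are all critical. If $z'=z$, then $z+q^d$ is low for $\pi$ and middle for $\pi'$, so it is critical. In both cases (1) follows.

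The sum in (2) is at most $\Pr[\mathcal E]\le1$, so we may assume $\lambda c\le1$. Put
$$g(u)=e^{\lambda\min\{u,1-u\}}/h\qquad(0\le u\le1).$$
Then $\theta_d$ has density $\lambda g$ on $(0,\frac12)$, and $1-\theta_d$ has density $\lambda g$ on $(\frac12,1)$. A point with value $u$ is middle with probability $g(u)-1/h$.

Condition on $\xi$ and on the earlier rounds, and suppose that both runs enter round $d$ with the same $I$. Let $\sigma$ be the conditional probability that the run on $\pi$ stops in this round. That run stops whenever some examined point is middle. Hence $g(\pi(z))\le\sigma+1/h$ for every examined point $z$.

Such a point is critical only if $\theta_d$ or $1-\theta_d$ lies in $[\pi(z),\pi(z)+c]$. The conditional probability of this is at most
$$\lambda c\,e^{\lambda c}g(\pi(z))\le e\lambda c\,(\sigma+1/h).\tag{6}$$

The examined points with $\pi(z)\ne\pi'(z)$ lie among $q^{d+1}$ consecutive integers. These are the integers of $I$ if $d<h-1$, and those of $[0,k+1]$ if $d=h-1$. The grid points that can put a given digit $b$ into $B$ form at most three residue classes modulo $q^{d+1}$. So at most three points matter, and (6) gives
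$$\Pr[\mathcal E,\ d^*=d,\ b\in B]\le3e\lambda c\,\big(\Pr[\text{the run on }\pi\text{ stops in round }d]+1/h\big).$$
A run stops at most once, so summing over $d$ proves (2).

If $q=2$, at most two points per round can be critical, and the same calculation bounds $\Pr[\mathcal E]$. $\square$

## 7. Approximation of the dominant

**Theorem 5.** *Let $D$ be any digraph and $k\ge1$.*

1. *$Q_0$ has size $2m+2k(n+2)$ and is a $\rho$-relaxation for $\rho=33\ln(1+\lceil\log_2(k+2)\rceil)$.*
2. *Let $h\ge1$ and $q=\lceil(k+2)^{1/h}\rceil$. Let $\mathcal F$ be spanned by the functions $\mathbf 1[\mathrm{dig}_d(\ell)=b]$ for $0\le d<h$ and $0\le b<q$. Then $Q(\mathcal F)$ has size at most $(hq+1)m+2k(n+2)$ and is a $\rho$-relaxation for $\rho=33\ln(h+1)$.*

*Proof.* The sizes were computed in Section 4. The dominant is described by $x\ge0$ and its valid inequalities $c^Tx\ge1$ with $c\ge0$. Fix such a $c$. We must show that $\rho\,c^Tx\ge1$ holds on the relaxation.

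For $0\le\ell\le k$, let $\pi_v(\ell)$ be the least $c$-length of an $(s,v)$-chain with at most $\ell$ arcs, truncated at 1. Extend $\pi_v$ by 1 for $\ell<0$ and by 0 for $\ell>k$. Then $\pi_v$ and $\pi_v^+$ are profiles, and
$$\pi_v\le\pi_v^+,\qquad\pi_j\le\pi_i^++c_{ij},\qquad\pi_s(\ell)=\mathbf 1[\ell\le-1],\qquad\pi_t(\ell)=\mathbf 1[\ell\le k].$$
By the three properties of Algorithm 1, the variables $\tau_v=\tau(\pi_v)$ and $\tau_v^+=\tau(\pi_v^+)$ satisfy the hypotheses of Lemma 3. Apply Lemma 4 to each arc $(i,j)$, with $\pi=\pi_i^+$ and $\pi'=\pi_j$. Note that $6e\lambda\le33\ln(h+1)$.

(1) Take $q=2$, $h=\lceil\log_2(k+2)\rceil$ and $\alpha_{ij}=\mathbf 1_{\mathcal E}$. Then $\mathbb E\alpha_{ij}\le\rho c_{ij}$. The claim follows from (5), (4) and (2).

(2) Take $\alpha_{ij}(\ell)=\mathbf 1[\mathcal E,\ \mathrm{dig}_{d^*}(\ell)\in B]$, and write $p_{db}=\Pr[\mathcal E,\ d^*=d,\ b\in B]$. By (4), (2) and Lemma 4,
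$$\sum_\ell y_{ij\ell}\,\mathbb E\alpha_{ij}(\ell)=\sum_{d,b}p_{db}\sum_{\mathrm{dig}_d(\ell)=b}y_{ij\ell}\le x_{ij}\sum_d\max_bp_{db}\le\rho\,c_{ij}x_{ij}.$$
Sum over the arcs and apply (5). $\square$

## 8. Linear relaxations

**Theorem 6.** *Let $3\le k\le n^{1/50}$ and $1\le\rho\le k$. Every linear $\rho$-relaxation for $D_n$ has size $\Omega\big(kn^2/(\rho^6\ln^4n)\big)$.*

The proof uses only 1-jump inequalities, all of which $Q_0$ satisfies exactly. Step 2 follows the junta method of [4].

*Proof.* We may assume that $n$ is large and that the size is $S\le kn^2$.

**Step 1: rectangles.** Take a labeling $p:\{1,\dots,n\}\to\{1,\dots,k\}$, and set $p(s)=0$ and $p(t)=k+1$. An arc $(i,j)$ *jumps* if $p(j)\ge p(i)+2$. Every $(s,t)$-chain with at most $k$ arcs contains a jump.

Let $P=(v_1,\dots,v_{k-1})$ range over the inner node sequences of the $(s,t)$-paths with $k$ arcs. The number of jumps on $P$ depends only on the labels $z_\ell=p(v_\ell)$, and we denote it by $\mathrm{jump}(z)$. By Lemma 1,
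$$M(p,P):=\rho\,\mathrm{jump}(z)-1$$
is a sum of $S+1$ products of a nonnegative function of $p$ and a nonnegative function of $P$.

Scale the second factors to have maximum 1, so that the first are at most $k^2$. Expand both in binary and truncate after $\lceil5\log_2n\rceil$ fractional places. This gives a family $\mathcal R$ of $O((S+1)\ln^2n)$ nonempty weighted rectangles $(w,\mathcal A,\mathcal B)$ with
$$0\le M(p,P)-\sum_{\mathcal R}w\,\mathbf 1_{\mathcal A}(p)\mathbf 1_{\mathcal B}(P)\le o(1).\tag{7}$$
Each weight $w$ is at most every entry of $M$ in its rectangle. In particular $w\le k^2$.

For $1\le u\le k-2$, let $\mu_u$ label the nodes independently. With probability $3/4$ a label is uniform in $\{u,u+1,u+2\}$, and otherwise it is uniform in $\{1,\dots,k\}$. For each rectangle put $\alpha_u=\mu_u(\mathcal A)+n^{-4}$, and let $\gamma=1/(100k^2)$. Averaging (7) gives
$$\sum_{\mathcal R}w\,\mathbf 1_{\mathcal B}(P)\,\gamma\alpha_u\le0.02\qquad\text{for all }P,u.\tag{8}$$

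**Step 2: a rectangle sees at most two nodes of a typical path.** Fix a rectangle. Let $\mathbf 1_{\mathcal A}=\sum_Wf_W$ be the orthogonal (Efron–Stein) decomposition under $\mu_u$, where $f_W$ depends on the labels of the node set $W$.

We use the general hypercontractivity theorem [16, Chapter 10]. If every outcome in each coordinate has probability at least $\nu$, it gives, for $\vartheta>2$,
$$\sum_{|W|=d}\|f_W\|_2^2\le(\vartheta/\nu)^d\,\|f\|^2_{\vartheta/(\vartheta-1)}.$$
Take $\nu=1/(4k)$ and $\vartheta=\ln n$. Since $\|f_W\|_\infty^2\le\nu^{-d}\|f_W\|_2^2$, we obtain
$$\sum_{|W|=d}\|f_W\|_\infty^2\le e^8\alpha_u^2\,(16k^2\ln n)^d.\tag{9}$$

Let $J$ be the union, over all $u$, of the sets $W$ with $|W|\le2$ and $\|f_W\|_\infty>\gamma\alpha_u/(2k^2)$. By (9), $|J|=O(k^{13}\ln^2n)$. Call $P$ *exceptional* if it has three nodes in $J$, or if for some $u$
$$\sum_{W\subseteq P,\ |W|\ge3}\|f_W\|_\infty>\gamma\alpha_u/2.$$

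A uniformly random $P$ contains a given $d$-set with probability at most $(k/n)^d$. By Cauchy–Schwarz and (9), the terms with $|W|=d$ in the last sum contribute a random variable with second moment at most $e^8\alpha_u^2(16k^4\ln n/n)^d$. By the inequalities of Minkowski and Markov, the second condition has probability $O(k^{17}\ln^3n/n^3)$. The first has probability at most $(k|J|/n)^3=O(k^{42}\ln^6n/n^3)$.

Delete the exceptional paths from each $\mathcal B$. On average over $P$, the total weight removed is $O(k^{45}\ln^8n/n)=o(1)$.

For a label sequence $z$ define
$$a_u(P,z)=\mu_u\big(\mathcal A\mid p(v_\ell)=z_\ell\text{ for all }v_\ell\in J\big).$$
For a nonexceptional $P$, conditioning on all labels of $P$ instead changes this number by at most $\sum_{W\subseteq P,\,W\not\subseteq J}\|f_W\|_\infty\le\gamma\alpha_u$. So (7) and (8) give, for all $u$ and $z$,
$$\Big|\ \mathbb E_P\sum_{\mathcal R}w\,\mathbf 1_{\mathcal B}(P)\,a_u(P,z)-\big(\rho\,\mathrm{jump}(z)-1\big)\Big|\le0.03.\tag{10}$$

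**Step 3: heavy pairs.** Put $\eta=1/(4\rho)$. For a pair $e=(i,j)$ of distinct nodes of $J$, let $a_u^*(e)$, $a_u^0(e)$ and $a_u^1(e)$ be the $\mu_u$-probabilities of $\mathcal A$ given that $(p(i),p(j))$ equals
$$(u+1,u+1),\qquad(u,u+1),\qquad(u+1,u+2),\tag{11}$$
respectively. Let $H_u$ be the set of pairs with
$$a_u^*(e)\ge n^{-4}\qquad\text{and}\qquad a_u^*(e)\ge(1+\eta)\max\{a_u^0(e),a_u^1(e)\}.$$
We claim that $|H_u|=O(\rho^4\ln^2n)$.

Suppose that an event $\mathcal A$ has probability $\mu>0$. Let $F_1,\dots,F_r$ be independent events of probability at least $1/16$ with $|\Pr[\mathcal A\mid F_i]-\mu|\ge\eta\mu/4$. With suitable signs, the centered variables $X_i=\pm(\mathbf 1_{F_i}/\Pr F_i-1)$ have mean at least $\eta/4$ on $\mathcal A$. Jensen's inequality and Hoeffding's lemma give
$$\mu\,e^{\zeta r\eta/4}\le\mathbb E\,e^{\zeta\sum X_i}\le e^{32\zeta^2r}\qquad(\zeta>0).$$
Taking $\zeta=\eta/256$ yields $r=O(\eta^{-2}\ln(1/\mu))$.

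If two conditional probabilities differ by a factor of at least $1+\eta$, one of them deviates from $\mu$ by at least $\eta\mu/4$. We apply the bound

- to node-disjoint pairs of $H_u$;
- to pairs with a common first node, after fixing its label to $u+1$;
- to pairs with a common second node, in the same way.

In each case $\mu\ge n^{-4}/16$. So the matchings and the degrees of $H_u$ are $O(\rho^2\ln n)$, which proves the claim.

**Step 4: two estimates.** Put $b(\ell,e)=\Pr_P[P\in\mathcal B,\ (v_\ell,v_{\ell+1})=e]$.

Let $z^*,z^0,z^1$ have the entries $z_\ell=\ell$ for $\ell<u$ and $z_\ell=\ell+1$ for $\ell>u+1$, with the pairs (11) at positions $u,u+1$. They have two, one and one jumps. Moreover,
$$(2\rho-1)-2(1+\eta)(\rho-1)\ge\tfrac12.$$
By (10), the weighted average sum of the terms
$$a_u(P,z^*)-(1+\eta)\big(a_u(P,z^0)+a_u(P,z^1)\big)$$
is therefore at least $0.39$.

The sequence $z^*$ differs from $z^0$ only at position $u$, and from $z^1$ only at position $u+1$. So such a term is nonpositive unless $v_u,v_{u+1}\in J$. It is at most $n^{-4}$ unless $(v_u,v_{u+1})\in H_u$. Rectangles with $w>2\rho$ contain no entry with label sequence $z^*$, so by (8) they contribute at most $0.02$. Hence
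$$\sum_{\mathcal R:\ w\le2\rho}w\sum_{e\in H_u}b(u,e)\,a_u^*(e)\ge\tfrac14.\tag{12}$$

Next apply (10) to the constant sequence $z\equiv u+1$, which has at most two jumps. A path in $\mathcal B$ has at most one consecutive pair in $J$. Hence
$$\sum_{\mathcal R}w\sum_{\ell=1}^{k-2}\sum_{e\in H_\ell}b(\ell,e)\,a_u^*(e)\le2\rho.\tag{13}$$

**Step 5: counting.** Under $\mu_u$, the set $Z=p^{-1}(u+1)$ contains each node independently with a probability $\kappa\ge1/4$ that does not depend on $u$. For one rectangle put
$$\phi_u(Z)=\mu_u(\mathcal A\mid p^{-1}(u+1)=Z),\qquad Y_\ell(Z)=\sum_{e\in H_\ell}b(\ell,e)\mathbf 1[e\subseteq Z],\qquad Y=\sum_\ell Y_\ell .$$
Then $a_u^*(e)=\kappa^{-2}\,\mathbb E\big[\phi_u\mathbf 1[e\subseteq Z]\big]$. By Step 3, $Y_\ell\le\beta$ for some $\beta=O(\rho^4\ln^2n/n^2)$. Distinguishing whether $Y\le16\rho\beta$ or not, we get
$$\sum_u\phi_uY_u\le16\rho\beta+\frac1{16\rho}\sum_u\phi_uY .$$
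Take expectations, multiply by $w\kappa^{-2}$, and sum over the rectangles with $w\le2\rho$. By (12) and (13),
$$\frac{k-2}4\le512\rho^2\beta\,|\mathcal R|+\frac{k-2}8.$$
Thus $|\mathcal R|=\Omega(kn^2/(\rho^6\ln^2n))$, and the theorem follows. $\square$

## 9. Exact semidefinite formulations

Let $\Sigma$ be the vertex set of the bipartite graph $K_{2,3}$, with its graph distance, and put
$$f(x,y,z)=\mathrm{dist}(x,y)+\mathrm{dist}(y,z)-\mathrm{dist}(x,z)\in[0,4].$$
Let $\mathcal V$ be the span of the functions on $\Sigma^3$ that depend on at most two coordinates.

**Lemma 7.** *There are $\delta\in(0,1]$ and $\Psi:\Sigma^3\to[-1,1]$ such that, under the uniform distribution, $\mathbb E[\Psi f]\le-2\delta$ and $\mathbb E[\Psi g^2]\ge0$ for all $g\in\mathcal V$.*

*Proof.* The sums of squares of elements of $\mathcal V$ form a closed convex cone. It suffices to show that $f$ lies outside it.

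Let $g\in\mathcal V$ vanish wherever $f$ does. Vanishing for $y=x$ and for $y=z$ forces
$$g(x,y,z)=G(x,y)+G(y,z)-G(x,z)$$
for some $G$ with $G(x,x)=0$. So $\bar g(x,y):=g(x,y,x)$ is symmetric and additive along shortest paths.

Let the sides of $K_{2,3}$ be $\{a,a'\}$ and $\{b_1,b_2,b_3\}$. Compare the two shortest paths from $b_i$ to $b_j$. This shows that any two of the three numbers $\bar g(a,b_i)-\bar g(a',b_i)$ sum to zero, so all three vanish. Hence $g(a,a',a)=2g(a,b_1,a)$.

If $f$ were a sum of squares, we would get $f(a,a',a)=4f(a,b_1,a)$. But these two values are 4 and 2. $\square$

The next lemma adapts the low-degree method of Lee, Raghavendra and Steurer [15]; see [14] for recent work in the regime of large degree. We need the exact exponent at constant degree, and obtain it by discarding the factors of large trace.

**Lemma 8.** *Let $V_1,V_2,V_3$ be disjoint finite sets with $M=|V_1||V_2||V_3|\ge2$, and let $0\le\eta\le\delta$. Suppose that*
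$$f(\xi_T)+\eta=\langle A_\xi,B_T\rangle$$
*for all labelings $\xi:V_1\cup V_2\cup V_3\to\Sigma$ and all $T\in V_1\times V_2\times V_3$, with positive semidefinite matrices of order $S$. Then $S=\Omega(M/\ln^3M)$.*

*Proof.* Assume $S\le M$. All expectations are uniform. After restricting to a subspace and applying a congruence, we have $\mathbb E_TB_T=I$. Then $\operatorname{tr}A_\xi\le5$, and the set $\mathcal G=\{T:\operatorname{tr}B_T\le2S\}$ contains at least half of the triples. Put
$$F_\xi=\mathbb E_T\big[\mathbf 1_{\mathcal G}(T)\,\Psi(\xi_T)\,B_T\big].$$
Then $-I\preceq F_\xi\preceq I$ and $\mathbb E\langle A_\xi,F_\xi\rangle\le-\delta/2$. With $\gamma=\delta/40$, it follows that $F_\xi$ has an eigenvalue at most $-2\gamma$ with probability at least $2\gamma$.

Let $R=(I-F_\xi)^L$ and $Z=\mathbb E\operatorname{tr}R^2$. Then $Z\ge2\gamma(1+2\gamma)^{2L}$, while the eigenvalues of $F_\xi$ above $-\gamma$ contribute at most $S(1+\gamma)^{2L}$ to $Z$. So for a suitable $L=O(\ln M)$,
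$$\mathbb E_{T,\xi}\big[\mathbf 1_{\mathcal G}\,\Psi(\xi_T)\,\|RB_T^{1/2}\|^2\big]=\mathbb E\operatorname{tr}(R^2F_\xi)\le-\gamma Z/2,\tag{14}$$
where $\|\cdot\|$ is the Frobenius norm.

The Efron–Stein decomposition $R=\sum_WR_W$ involves only sets with $|W|\le3L$, and each of these contains at most $L^3$ triples. For $R_{\supseteq T}:=\sum_{W\supseteq T}R_W$, orthogonality gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|R_{\supseteq T}B_T^{1/2}\|^2\big]\le\kappa Z,\qquad\kappa:=2SL^3/M.$$
Also $\mathbb E\|RB_T^{1/2}\|^2=Z$.

Once the labels outside $T$ are fixed, every entry of $(R-R_{\supseteq T})B_T^{1/2}$ lies in $\mathcal V$. By Lemma 7, the left side of (14) therefore becomes nonnegative if $R$ is replaced by $R-R_{\supseteq T}$. By Cauchy–Schwarz, this replacement changes it by at most $(2\sqrt\kappa+\kappa)Z$. Hence $2\sqrt\kappa+\kappa\ge\gamma/2$, so $\kappa=\Omega(1)$. $\square$

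**Theorem 9.** *There is a constant $\varepsilon_0>0$ with the following property. If $8\le k\le n/2$ and $0\le\varepsilon\le\varepsilon_0$, then every $(1+\varepsilon)$-relaxation for $D_n$ has size $\Omega\big(n^2\min\{k,1/\varepsilon\}/\ln^3n\big)$, where $1/0=\infty$.*

*Proof.* We use a directed version of the triangle gadget of [13]. Let $\varepsilon_0=\delta/4$ and $K=\lfloor\min\{k/2,\delta/(4\varepsilon)\}\rfloor$. In $D_n$ choose, on disjoint sets of nodes,

- a path with $k-4$ arcs that starts at $s$ and ends with the nodes $a_1,\dots,a_K$;
- a path $a_1',\dots,a_K',t$;
- two sets $V_2,V_3$ of $\lfloor n/8\rfloor$ nodes each.

Let $V_1=\{a_1,\dots,a_K\}$, and fix a labeling $\xi$. The arcs of the two paths get length 0. For $1\le g\le K$, $i\in V_2$ and $j\in V_3$, set
$$c(a_g,i)=\mathrm{dist}(\xi_{a_g},\xi_i)+2(K-g),\qquad c(i,j)=\mathrm{dist}(\xi_i,\xi_j),$$
$$c(j,a_g')=2-\mathrm{dist}(\xi_{a_g},\xi_j)+2g.$$
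All remaining arcs get length $2K+2$.

An $(s,t)$-chain that avoids the remaining arcs leaves the first path at some $a_g$ and enters the second at some $a'_{g'}$. It has $k+g-g'$ arcs, so the hop bound means $g\le g'$. If $g<g'$, its length is at least $2K+2$. If $g=g'$, its length is $2K+2+f(\xi_{a_g},\xi_i,\xi_j)$.

Thus $c^Tx\ge(2K+2)/(1+\varepsilon)$ is valid for the relaxation. On the paths with $g=g'$, its slack is $f(\xi_T)+\eta$, where
$$\eta=(2K+2)\frac{\varepsilon}{1+\varepsilon}\le4K\varepsilon\le\delta.$$
Lemmas 1 and 8 complete the proof. $\square$

## 10. Open questions

- Is the factor of $Q_0$ unbounded? We have no lower bound matching $\log\log k$.
- What size do semidefinite $(1+\varepsilon)$-relaxations need for fixed $\varepsilon$?
- Does Theorem 6 hold up to $k=n/2$? The separation would then be quadratic against nearly cubic.
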